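\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\title{\Large\bf Sharp Memorization Capacity of Translation-Invariant Threshold Nets\\ and the Smallest Prime Factor of the Image Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

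\begin{document}
\maketitle

\begin{abstract}
\noindent A threshold neuron memorizes two random labels per weight. We determine the corresponding number for translation-invariant networks made of two convolutional threshold layers and global max pooling. Consider Gaussian images with $n$ pixels and $d$ entries, $K$ unrestricted filters in the first layer, and a second layer with $n^{o(1)}$ non-zero weights. We prove that the interpolation of random labels has a sharp threshold at $(\kappa+o(1))\,d\log_2 n$ samples. Here $\kappa=K/2$ for even $K$ and $\kappa=(K-1)/2+1/p$ for odd $K$, where $p$ is the smallest prime divisor of $n$. Thus the capacity per weight can grow without bound, and its leading term depends on the arithmetic of the image size. The lower bound uses linear relations between translates of the filters to create very thin activation regions. The upper bound shows that such relations are necessary and limits their effect through an uncertainty principle for finite abelian groups.
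\end{abstract}

\section{Introduction}

The basic result on \emph{memorization capacity} is due to \citet{cover}: a threshold neuron with $d$ weights can interpolate about $2d$ generic points with random labels, and no more. Stacking further layers on top of a fixed number of such neurons changes only the constant, so the capacity remains of order $d$ \citep{md}. Convolutional networks use their weights differently, since each filter is compared with the input at every position.

Recently, \citet{dfg} studied memorization with a translation-invariant architecture that consists of two convolutional threshold layers, global max pooling, and a sum. They draw the first layer at random and store the labels in the second layer, using one filter for each component of a covering of the positive class. This is economical when the classes are clustered up to translation. For unstructured data such as Gaussian images, whose orbits are all at nearly the same distance from each other, their bound amounts to one filter per positive sample. In either case the first layer carries no information about the labels, and it is not obvious how much it could carry. Invariance can be very costly: an invariant linear classifier sees only the mean of each color channel \citep{farrell}. We therefore ask:
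\begin{center}
\emph{How many random labels can the first-layer filters of this architecture store?}
\end{center}
To isolate the first layer, we allow the second layer only a negligible number of non-zero weights, in arbitrary positions. Our contributions are as follows.
\begin{enumerate}
\item \textbf{A sharp threshold.} In Section~\ref{sec:main} we determine the capacity, up to an error $o(d\log n)$, for every fixed number $K$ of filters and every finite abelian group of $n$ translations. For even $K$ it is $\frac12\log_2 n$ labels per weight.
\item \textbf{Dependence on the prime factors of $n$.} Filters store labels best in pairs. A filter without a partner stores $\frac1p\log_2 n$ labels per weight, where $p$ is the smallest prime divisor of $n$. On square images with side length $2^j$, $3^j$, or a large prime, a single filter thus attains the constant $1/2$, $1/3$, or $0$, respectively.
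\item \textbf{Beyond two layers.} In Appendix~\ref{app:upper} we prove the upper bound in a more general form. It covers any number of further convolutional threshold layers before the pooling, provided that their total number of weights and the size of their joint receptive field are $n^{o(1)}$.
\end{enumerate}

\paragraph{Notation.}
We write $[m]=\{1,\dots,m\}$ and $\log_+t=\log\max\{1,t\}$. Vectors are bold and $\norm{\cdot}$ is the Euclidean norm. The threshold activation $\sigma(t)$ equals $1$ for $t>0$ and $0$ otherwise, and $\sign=2\sigma-1$. All limits are taken as $n\to\infty$, and $n$ is assumed to be large. Constants $c,C>0$ and implied constants may depend on the parameters that are held fixed. An event has \emph{overwhelming probability} if it fails with probability $O(n^{-A})$ for every fixed $A$.

\subsection{Related work}

\paragraph{Fully-connected networks.}
\citet{baum} memorized points by enclosing them in thin slabs between pairs of parallel hyperplanes, an idea that we use as well. For separated data, \citet{vershynin} and \citet{rajput} constructed deep threshold networks with a nearly linear number of weights, and \citet{dfgenzel} proved instance-specific bounds. A threshold network with $P$ weights has VC dimension $O(P\log P)$ \citep{bh}. This order is attained on specially chosen point sets by networks of growing width \citep{maass}. For random data, capacities per weight that grow with the width have been derived by methods of statistical physics, for instance for parity machines \citep{bhk}.

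\paragraph{Invariant and convolutional networks.}
\citet{farrell} extended Cover's theorem to invariant linear readouts of a given equivariant representation, and \citet{hb} studied the separation capacity of scattering networks. In these works the filters are not fitted to the labels. \citet{nh} proved memorization results for convolutional networks with a layer that has at least as many neurons as there are samples. \citet{sls} bounded the VC dimension of group convolutional ReLU networks.

The closest analogue of our question concerns the tempotron, a neuron that thresholds the maximum of a filtered signal. \citet{rms} predicted that it stores $\frac12\log_2\log n$ random labels per weight, where $n$ is the effective number of time bins. This corresponds to pooling directly after one filter, whereas we find a capacity of order $\log n$ per weight when a second convolutional layer precedes the pooling. We are not aware of an earlier sharp threshold for the latter architecture, or of a capacity that depends on the prime factors of the group order.

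\paragraph{Techniques.}
We rely on two published inequalities: the Gaussian H\"older inequality of \citet{cdp} and the uncertainty principle of \citet{meshulam}, which extends that of \citet{tao}. The removal of exceptional frequencies in Lemma~\ref{lem:normal} is a variant of the coherence-reducing reweighting of \citet{cohen}. In the lower bound, we add constraints one at a time, as in work on the symmetric perceptron \citep{px}. Reserving some coordinates to repair the remaining errors is an idea from \citet{kr}.

\section{Translation-invariant memorization of random labels}\label{sec:main}

Let $\G$ be a finite abelian group of order $n$, written additively. An input with $L$ channels is a vector $\vec x\in\R^{L\times\G}\simeq\R^d$, where $d=Ln$, and $a\in\G$ acts by the translation $[\T_a\vec x]_{\ell,b}=x_{\ell,b-a}$. Images correspond to $\G=\Z_H\times\Z_W$. Higher order tensors are included, and so are strides, by regarding the pixels of a block as additional channels.

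\begin{definition}[architecture]
The class $\set F_{K,s}$ consists of the translation-invariant functions
\begin{equation}\label{eq:net}
F(\vec x)=\sign\Big(\sum_{m\in[M]}\max_{b\in\G}\ \sigma\Big(\sum_{k\in[K],\,a\in\G}u_{m,k,a}\,[\Phi(\vec x)]_{k,a+b}+\beta_m\Big)\Big),
\end{equation}
where $[\Phi(\vec x)]_{k,a}=\sigma(\inp{\vec x}{\T_a\vec g_k}+\tau_k)$. The filters $\vec g_1,\dots,\vec g_K\in\R^d$, the biases $\tau_k,\beta_m$, and the number $M$ are arbitrary, and at most $s$ of the weights $u_{m,k,a}$ are non-zero.
\end{definition}

Without the restriction on the number of non-zero weights, this is the architecture of \citet{dfg}. Throughout, the samples $\vec x_1,\dots,\vec x_N\sim\mathcal N(\vec0,\vec I_d)$ and the uniform labels $y_1,\dots,y_N\in\{\pm1\}$ are independent. A class \emph{interpolates} the data if it contains some $F$ with $F(\vec x_i)=y_i$ for all $i\in[N]$.

\begin{theorem}[capacity of translation-invariant nets]\label{thm:main}
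Fix $K,L\in\mathbb N$ and $\eps>0$. Let $\G$ run through any sequence of finite abelian groups with $n\to\infty$, let $p$ be the smallest prime divisor of $n$, and let $K+2\le s\le n^{o(1)}$. Set
\[
\kappa=\begin{cases}K/2,&K\text{ even},\\ (K-1)/2+1/p,&K\text{ odd}.\end{cases}
\]
Then the probability that $\set F_{K,s}$ interpolates the data tends to one if $N\le(\kappa-\eps)\,d\log_2n$, and to zero if $N\ge(\kappa+\eps)\,d\log_2n$.
\end{theorem}

The term $1/p$ is attained by a dilated second-layer filter with at most three weights. It disappears if the second layer is local.

\begin{theorem}[local second layer]\label{thm:local}
Fix $K,L,t\in\mathbb N$ and let $\G=\Z_H\times\Z_W$ with $\min\{H,W\}\to\infty$. Consider the networks \eqref{eq:net} with any number of second-layer filters, all supported on the offsets $a\in\{0,\dots,t-1\}^2$. For this class, the conclusion of Theorem~\ref{thm:main} holds with $\kappa=\lfloor K/2\rfloor$.
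\end{theorem}

Theorem~\ref{thm:main} also gives the order of the capacity when the second layer is dense. Fix $K\ge2$ and $M\ge1$, so that there are $P=K(d+1)+M(Kn+1)=\Theta(n)$ parameters. Counting sign patterns layer by layer shows that these networks produce at most $(Nn+1)^P$ labelings. On the other hand, our construction for two filters uses only one second-layer filter. Hence the capacity is $\Theta(P\log P)$.

We sketch the proof here and give it in full in Appendix~\ref{app}.

\begin{proof}[Proof sketch]
To produce balanced labels, the second layer should fire at a given position with probability of order $1/n$. Two copies of a filter with slightly different biases achieve this with a slab of width $1/n$. Moving the filter by much more than $1/n$ then yields an almost independent classifier. This gives about $n^d$ classifiers, which store $d\log_2n$ labels.

A single filter has to form a small cell with its own translates. If $a\in\G$ has odd prime order $p$, then $\T_a$ acts as a rotation by $2\pi/p$ on a subspace of dimension $2d/p$. For a filter in this subspace, three translates cut out a triangle with sides of order $n^{-1/2}$. This gives about $(n^{1/2})^{2d/p}=n^{d/p}$ classifiers. For $p=2$, a filter with $\T_a\vec g=-\vec g$ forms a slab by itself.

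For the upper bound, we ask how precisely each filter must be known to predict the output on most inputs. After conditioning on a vanishing fraction of the frequencies, the positions are sufficiently independent that high precision is needed only if some cell is thin and yet has probability at least about $1/n$. By convex duality, a thin cell forces an approximate linear relation between translates of the filters. Looking at two terms of this relation shows that the filters can be described with $\frac12\log_2 n$ bits per weight on average. If $K$ is odd, some filter is not the nearest neighbor of any other, and we describe it last. The relation determines this filter except at the frequencies where a sparse trigonometric polynomial nearly vanishes. By the uncertainty principle, these frequencies cost only $\frac1p\log_2n$ bits per weight.
\end{proof}

\section{Conclusion}

We determined the number of random labels that the first layer of a translation-invariant threshold network can store. Each pair of filters accounts for $d\log_2n$ labels, and a remaining filter for a fraction $1/p$ of that amount. The result is asymptotic and concerns existence: our construction searches an exponentially large set, in contrast to the efficient algorithm of \citet{dfg}. We do not know how much of the capacity can be reached in polynomial time. The sharp constant for dense second layers and the case of non-abelian groups also remain open.

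\appendix

\section{Proofs}\label{app}

\subsection{Notation and tools}

Let $\widehat\G$ be the group of characters of $\G$, which we call \emph{frequencies}, and let $\mu$ be its uniform probability measure. For $\vec g\in\R^{L\times\G}$ set $\hat{\vec g}(\xi)=\sum_a\xi(a)\vec g_{(:,a)}\in\mathbb C^L$. Then
\[
\widehat{\T_a\vec g}(\xi)=\xi(a)\hat{\vec g}(\xi)\qquad\text{and}\qquad\norm{\vec g}^2=\int\norm{\hat{\vec g}}^2\,d\mu .
\]
A set $\Xi\subset\widehat\G$ is \emph{symmetric} if it is closed under conjugation. In this case, the real vectors whose Fourier transform is supported on $\Xi$ form a translation-invariant subspace $V_\Xi$ of dimension $\mu(\Xi)d$. We often use that a ball of radius $R$ in $\R^m$ can be covered by $(1+2R/\rho)^m$ balls of radius $\rho$.

\begin{lemma}[{\citealp[Theorem~1]{cdp}}]\label{lem:cdp}
Let $\vec z_1,\dots,\vec z_m$ be jointly Gaussian vectors with covariance matrices $\Sigma_1,\dots,\Sigma_m$. Suppose that their joint covariance matrix is at most $\Lambda\operatorname{diag}(\Sigma_1,\dots,\Sigma_m)$ in the semidefinite order. Then $\E\prod_bf_b(\vec z_b)\le\prod_b(\E f_b(\vec z_b)^\Lambda)^{1/\Lambda}$ for measurable $f_b\ge0$. In particular, for Borel sets $\Omega_b$,
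\[
\Pr(\vec z_b\notin\Omega_b\text{ for all }b)\le\exp\Big(-\Lambda^{-1}\sum_b\Pr(\vec z_b\in\Omega_b)\Big).
\]
\end{lemma}

\begin{lemma}[\citealp{meshulam}]\label{lem:meshulam}
Let $d_1<d_2$ be consecutive divisors of $n$. If the support of $f\colon\G\to\mathbb C$ has size $k\in[d_1,d_2]$, then the support of $\hat f$ has size at least $n(d_1+d_2-k)/(d_1d_2)$.
\end{lemma}

Taking $d_1=1$ and $d_2=p$ shows that $\hat f$ vanishes on at most a fraction $(k-1)/p$ of the frequencies. For $k>p$ this is trivially true. We need the same bound for approximate zeros.

\begin{lemma}[stable uncertainty principle]\label{lem:up}
Fix $k\in\mathbb N$ and let $t_n\to0$. Uniformly over distinct $a_1,\dots,a_k\in\G$ and unit vectors $\vec\lambda\in\R^k$,
\[
\mu\Big\{\xi:\Big|\sum_{j\in[k]}\lambda_j\xi(a_j)\Big|\le t_n\Big\}\le\frac{k-1}{p}+o(1).
\]
If the orders of all differences $a_j-a_{j'}$, $j\ne j'$, tend to infinity, then the left-hand side is $o(1)$.
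\end{lemma}

\begin{proof}
Suppose that the bound fails by a fixed amount along some sequence. Let $\set L_n=\{\vec m\in\Z^k:\sum_jm_ja_j=0\}$. After passing to a subsequence, $\vec\lambda$ converges, $p$ is constant or tends to infinity, and the indicator of $\set L_n$ converges pointwise to that of a subgroup $\set L$. We keep writing $\vec\lambda$ and $p\le\infty$ for the limits.

Put $\Gamma=\Z^k/\set L$. The images $e_1,\dots,e_k\in\Gamma$ of the standard basis are distinct. Moreover, $\Gamma$ has no element of prime order $q<p$: if $q\vec m\in\set L$, then eventually $q\vec m\in\set L_n$ and hence $\vec m\in\set L_n$.

The Fourier coefficients of the law of $(\xi(a_j))_{j\in[k]}$ are given by the indicator of $\set L_n$. This law therefore converges weakly to that of $(\xi(e_j))_{j\in[k]}$, with $\xi$ Haar distributed on $\widehat\Gamma$. By the portmanteau theorem, the limit superior of the left-hand side is at most the measure of the zero set of $\sum_j\lambda_j\xi(e_j)$.

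Write $\Gamma=\Gamma_0\times\Z^r$ with $\Gamma_0$ finite. For each character of $\Gamma_0$, the sum is a trigonometric polynomial on the $r$-torus, with one coefficient for each coset of $\Gamma_0$. Its zero set is null unless all coefficients vanish. Choose a coset containing some $e_j$ with $\lambda_j\ne0$. Its coefficient is the Fourier transform of a non-zero function on $\Gamma_0$ with support of size at most $k$. By Lemma~\ref{lem:meshulam}, it vanishes for at most a fraction $(k-1)/p$ of the characters, and it does not vanish if $\Gamma_0$ is trivial. This is a contradiction. Under the additional assumption, the $e_j$ lie in different cosets, so the coefficient never vanishes.
\end{proof}

\subsection{The upper bound}\label{app:upper}

A \emph{rule} of size $s$ consists of distinct pairs $(k_j,a_j)\in[K]\times\G$, $j\in[s]$, and a function $\varphi\colon\{0,1\}^s\to\{0,1\}$. Together with a first layer, it defines the network that outputs $+1$ if and only if
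\[
\varphi\big(([\Phi(\vec x)]_{k_j,a_j+b})_{j\in[s]}\big)=1\quad\text{for some }b\in\G .
\]

\begin{theorem}[upper bound for general rules]\label{thm:upper}
Let $K,L,\eps,\G,\kappa$ be as in Theorem~\ref{thm:main}. Let $\set R$ be a set of rules of size $s\le n^{o(1)}$ with $\log|\set R|=o(d\log n)$. If $N\ge(\kappa+\eps)d\log_2n$, then with probability tending to one no network with a rule in $\set R$ interpolates the data. If the smallest order of a non-zero difference $a_j-a_{j'}$ occurring in a rule tends to infinity, then this holds with $\kappa=\lfloor K/2\rfloor$.
\end{theorem}

For the second claim we set $p=\infty$ below. The number $p$ enters only through Lemma~\ref{lem:up}. We first discretize the networks and put them in a normal form. We then assign a precision to each filter, show in Lemma~\ref{lem:stable} that it suffices, and count the possibilities in Lemma~\ref{lem:count}. All estimates are uniform over the networks.

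\paragraph{Discretization.}
Take an $n^{-3}$-net of the unit sphere of $\R^d$, of size $e^{O(d\log n)}$, whose elements satisfy $\norm{\hat{\vec g}(\xi)}\ge n^{-4}$ for all $\xi$. It can be obtained from an $n^{-3}/2$-net by replacing each Fourier coefficient of norm less than $2n^{-4}$ with $(2n^{-4},0,\dots,0)$ and normalizing. Let $\set N$ be the set of networks with a rule in $\set R$, filters in this net, and biases in $n^{-3}\Z\cap[-n,n]$. For $F_0\in\set N$, let $\set B(F_0)$ be the set of inputs $\vec x$ such that $\norm{\vec x}\ge n$ or some first-layer pre-activation has modulus at most $2n^{-2}$. Its Gaussian measure is $O(1/n)$.

On $\{\norm{\vec x}<n\}$, every first layer agrees with one that has unit filters and biases in $[-n,n]$. By rounding, we conclude that
\begin{equation}\label{eq:fine}
\text{every network agrees with some $F_0\in\set N$ outside $\set B(F_0)$, and }|\set N|\le e^{O(d\log n)}.
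\end{equation}

In the next lemma, $\vec x$ is standard Gaussian and the $\eta_{b,j}$ are further independent standard Gaussian variables. They serve to make the covariance matrices invertible.

\begin{lemma}[normal form]\label{lem:normal}
For every network in $\set N$ there are a symmetric set $E\subset\widehat\G$ with $\mu(E)=O(1/\log n)$, positive rescalings of the pairs $(\vec g_k,\tau_k)$, and numbers $\nu_k\in(0,n^{-5}]$ such that the following holds after rescaling.
\begin{enumerate}
\item The projections $\vec q_k$ of the $\vec g_k$ onto $V_E^\perp$ are unit vectors, and $\norm{\vec g_k},|\tau_k|\le n^6$.
\item Conditionally on the projection $\vec x_E$ of $\vec x$ onto $V_E$, the vectors
\[
\vec z_b=\big(\inp{\vec x}{\T_{a_j+b}\,\vec g_{k_j}}+\tau_{k_j}+\nu_{k_j}\eta_{b,j}\big)_{j\in[s]},\qquad b\in\G,
\]
have a common invertible covariance matrix $\Sigma$, which dominates the Gram matrix of $(\T_{a_j}\vec q_{k_j})_{j\in[s]}$. They satisfy the hypothesis of Lemma~\ref{lem:cdp} with $\Lambda=3s\log^2n$.
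\end{enumerate}
\end{lemma}

\begin{proof}
Start with the unit filters and $\nu_k=\nu=n^{-10}$. Define Hermitian matrices $A_\xi\succeq0$ by $\vec c^*A_\xi\vec c=\norm{\sum_jc_j\xi(a_j)\hat{\vec g}_{k_j}(\xi)}^2$. For a symmetric set $E$, the conditional covariance of $\vec z_b$ is
\[
\Sigma(E)=\nu^2\vec I_s+\frac1n\sum_{\xi\notin E}A_\xi ,
\]
where the second term is the Gram matrix of the projected translates. Let $E$ minimize $\log\det\Sigma(E)+\mu(E)\,s\log^2n$ among symmetric sets, and put $\Sigma=\Sigma(E)$. Since $\det\Sigma\ge\nu^{2s}$ and $\det\Sigma(\emptyset)\le2^s$, we have $\mu(E)=O(1/\log n)$.

Let $\xi\notin E$. Adding $\xi$ and $\bar\xi$ to $E$ increases $\mu(E)$ by at most $2/n$. It decreases the log-determinant by at least $\tr(\Sigma^{-1}A_\xi)/n$, because $\log\det(\vec I-X)\le-\tr X$. Minimality therefore gives $A_\xi\preceq(2s\log^2n)\Sigma$. For $\vec c_b\in\R^s$ and $\hat{\vec c}(\xi)=\sum_b\xi(b)\vec c_b$, Parseval's identity yields
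\[
\operatorname{Var}\Big(\sum_b\inp{\vec c_b}{\vec z_b}\,\Big|\,\vec x_E\Big)=\int_{\widehat\G\setminus E}\hat{\vec c}^*A_\xi\hat{\vec c}\,d\mu+\nu^2\sum_b\norm{\vec c_b}^2\le\Lambda\sum_b\vec c_b^\top\Sigma\vec c_b .
\]
Finally, divide $\vec g_k$, $\tau_k$, and $\nu_k$ by the norm of the projection of $\vec g_k$, which is at least $n^{-4}/2$. This gives the first property and preserves the second.
\end{proof}

\paragraph{Choice of precisions.}
Fix a small $\delta>0$ and set $D=n^\delta$ and $s_0=\lceil\delta^{-1/2}\rceil$. Consider a network in normal form and define
\[
\Delta_{kl}=\min\{\norm{\vec q_k\pm\T_a\vec q_l}:a\in\G,\text{ with }a\ne0\text{ if }k=l\}\le\sqrt2 .
\]
Sort the edges of the complete graph on $[K]$, including loops, by $\Delta_{kl}$, breaking ties in a fixed way. Let $\pi(k)$ be the other end of the first edge at $k$. Along an orbit of $\pi$ these edges can only move earlier in the order, so every cycle of $\pi$ has length one or two. Let $\theta_k$ be the smallest integer power of two that is at least $\max\{1/n,\Delta_{k\pi(k)}\}$. Then $\theta_{\pi(k)}\le\theta_k\le2$.

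If $K$ is odd, there is an index $k_*$ with $\pi(k)\ne k_*$ for all $k\ne k_*$. Otherwise $\pi$ would be a permutation without fixed points, and hence a perfect matching. If $K$ is even, there is no index $k_*$ and all references to it are void. Set
\[
\rho_k=D^{-2}\sqrt{\theta_k/n}\le\theta_k,\qquad k\ne k_* .
\]
To define $\rho_{k_*}$, let $J_*=\{j:k_j=k_*\}$. For $S\subset J_*$, let $\varsigma_1(S)\ge\varsigma_2(S)\ge\dots$ be the singular values of the matrix with columns $\T_{a_j}\vec q_{k_*}$, $j\in S$, and put
\[
\vol(S,\rho)=\prod_{i\le|S|}\max\{1,\varsigma_i(S)/\rho\}.
\]
For $\vec\lambda\in\R^s$, let $S(\vec\lambda)$ consist of the first $s_0$ indices $j\in J_*$ with $|\lambda_j|\ge1/D$, or of all of them if there are fewer. We call $\rho$ \emph{critical} if there is a $\vec\lambda$ with $\norm{\vec\lambda}_1=1$ and $\max_{j\in J_*}|\lambda_j|\ge1/s$ such that, with $\rho$ in place of $\rho_{k_*}$,
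\begin{gather}
\Big\lVert\sum_{j\in[s]}\frac{\lambda_j}{\rho_{k_j}}\T_{a_j}\vec q_{k_j}\Big\rVert\le D,\label{eq:relation}\\
\vol(S(\vec\lambda),\rho)\le nD^{2s_0+1}.\label{eq:volume}
\end{gather}
Let $\rho_{k_*}$ be the first of the numbers $1,D^{-1},D^{-2},\dots$ that is not critical. Since $S(\vec\lambda)\ne\emptyset$, the volume in \eqref{eq:volume} is at least $1/\rho$. Hence $\rho_{k_*}$ exists and, for small $\delta$, all $\rho_k$ are at least $n^{-2}$.

Call a position $b$ \emph{active} if $\varphi(\sigma(\vec z_b))=1$, and \emph{robustly active} if in addition $|z_{b,j}|>\rho_{k_j}$ for all $j$. The following lemma is the central step.

\begin{lemma}\label{lem:stable}
The probability that some position is active but none is robustly active is $o(1)$.
\end{lemma}

\begin{proof}
Call $b$ \emph{exceptional} if one of the following holds.
\begin{enumerate}
\item[(a)] There are $j\ne j'$ with $k_j\ne k_*$ and $|z_{b,j}|,|z_{b,j'}|\le2s^2D\rho_{k_j}$.
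\item[(b)] There is an $S\subset J_*$ with $|S|\le s_0$ and $\vol(S,\rho_{k_*})>nD^{2s_0+1}$ such that $|z_{b,j}|\le D^2\rho_{k_*}$ for all $j\in S$.
\end{enumerate}
Suppose that the covariance of a Gaussian vector of bounded dimension dominates the Gram matrix of vectors with singular values $\varsigma_i$. Then all its entries have modulus at most $t$ with probability at most $C\prod_i\min\{1,t/\varsigma_i\}$. In (a), with $k=k_j$, we have $\varsigma_1\ge1$ and $\varsigma_2\ge\Delta_{k\pi(k)}/\sqrt2$. Either $\theta_k<2/n$ or $\Delta_{k\pi(k)}>\theta_k/2$, and in both cases the probability for given $b,j,j'$ is at most $Cs^4/(nD)$. In (b), the probability for given $b,S$ is at most $C/(nD)$. Since $s\le n^{o(1)}$, a union bound shows that with probability $1-o(1)$ no position is exceptional.

Now condition on $\vec x_E$ and fix $b$. Write $\vec z_b=\vec z(\vec v)=\vec m+\Sigma^{1/2}\vec v$, where $\vec v\in\R^s$ is standard Gaussian. Put $r=s+\log n$, so that $\norm{\vec v}\le r-1$ with overwhelming probability. For $\vec\omega\in\{\pm1\}^s$, define a concave function and a convex cell by
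\[
f_{\vec\omega}(\vec v)=\min_{j\in[s]}\frac{\omega_jz_j(\vec v)}{\rho_{k_j}},\qquad\set K_{\vec\omega}=\{\vec v:\norm{\vec v}\le r,\ f_{\vec\omega}(\vec v)\ge0\}.
\]
Up to null sets, the cells partition the ball and determine whether $b$ is active. We consider only the cells that meet $\{\norm{\vec v}\le r-1\}$, and distinguish two cases.

\emph{Thick cells.} Suppose that $f_{\vec\omega}(\vec v_0)\ge D$ for some $\vec v_0$ in the ball. The map $\vec v\mapsto\vec v+(2/D)(\vec v_0-\vec v)$ sends $\set K_{\vec\omega}$ into $\set K_{\vec\omega}\cap\{f_{\vec\omega}\ge2\}$ and increases $\norm{\vec v}^2$ by at most $2r^2/D$. This subset therefore carries at least a fraction $(1-2/D)^se^{-r^2/D}\ge1-n^{o(1)}/D$ of the Gaussian measure of the cell.

\emph{Thin cells.} Otherwise, the minimax theorem gives a $\vec\lambda$ with $\norm{\vec\lambda}_1=1$ and $\omega_j\lambda_j\ge0$ such that the affine function $\sum_j\lambda_jz_j(\vec v)/\rho_{k_j}$ is at most $D$ on the whole ball. It is non-negative at some point of norm at most $r-1$, so its gradient has norm at most $D$. Since $\Sigma$ dominates the Gram matrix, \eqref{eq:relation} follows. On the cell, all terms of the sum are non-negative, and hence
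\begin{equation}\label{eq:slack}
|\lambda_j|\,|z_j(\vec v)|\le D\rho_{k_j}\qquad\text{for all }j\in[s],\ \vec v\in\set K_{\vec\omega}.
\end{equation}
Pick $j$ with $|\lambda_j|\ge1/s$. If $k_j\ne k_*$, then $|\lambda_j|/\rho_{k_j}\ge2D$. The translates in \eqref{eq:relation} are unit vectors, so there is a $j'\ne j$ with $|\lambda_{j'}|/\rho_{k_{j'}}\ge1/(2s^2\rho_{k_j})$, and \eqref{eq:slack} implies (a). If $k_j=k_*$, then \eqref{eq:volume} fails because $\rho_{k_*}$ is not critical, and \eqref{eq:slack} implies (b) with $S=S(\vec\lambda)$. Thus $b$ is exceptional throughout a thin cell.

Let $X$ be the conditional expectation of the number of robustly active positions. By the two cases, the conditional probability that some position is active, but neither robustly active nor exceptional, is at most $D^{-1/2}X+o(1)$. By Lemmas~\ref{lem:cdp} and~\ref{lem:normal}, the conditional probability that no position is robustly active is at most $e^{-X/\Lambda}$. The first bound is $o(1)$ if $X\le D^{1/4}$, and the second is $o(1)$ otherwise.
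\end{proof}

\begin{lemma}\label{lem:count}
The set $\set N$ can be partitioned into at most $\exp((\kappa+C_K\sqrt\delta+o(1))\,d\log n)$ classes, where $C_K$ depends only on $K$, with the following property. Any two networks in a class have the same rule and the same precisions $\rho_k$, and their normal forms satisfy $\norm{\vec g_k-\vec g_k'}+|\tau_k-\tau_k'|\le\rho_k/\log n$ for all $k$.
\end{lemma}

\begin{proof}
First fix the rule, $E$, $\pi$, $k_*$, all $\theta_k$ and $\rho_k$, and the signs and translations that attain the $\Delta_{k\pi(k)}$. Also fix the biases and the projections of the filters onto $V_E$ up to an error $n^{-3}$. Since $\dim V_E=o(d)$, there are $e^{o(d\log n)}$ choices. It remains to determine each $\vec q_k$ up to an error $\rho_k$, as the final refinement by a factor $C\log n$ costs another $e^{o(d\log n)}$.

\emph{The filters $k\ne k_*$.} These indices are mapped among themselves by $\pi$. We treat the cycles first, and every other index $k$ after $\pi(k)$. Note that $\theta_k/\rho_k^2=nD^4$.
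\begin{itemize}
\item On a cycle $\{k,l\}$ of length two, $\theta_k=\theta_l$, and $\vec q_l$ is within $\theta_k$ of a given signed translate of $\vec q_k$. There are at most $(C/\rho_k)^d(C\theta_k/\rho_k)^d\le(CnD^4)^d$ choices for the pair.
\item If $\pi(k)=k$, then $\norm{\vec q_k\pm\T_a\vec q_k}\le\theta_k$ for a given sign and $a\ne0$. Hence $\vec q_k$ is within $2\theta_k$ of $V_\Xi$, where $\Xi=\{\xi:|1\pm\xi(a)|<1/2\}$. If $a$ has order $m\ge2$, then $\xi(a)$ is uniform on the $m$-th roots of unity, so $\mu(\Xi)\le\lceil m/6\rceil/m\le1/2$. There are at most $(C/\rho_k)^{d/2}(C\theta_k/\rho_k)^{d/2}\le(CnD^4)^{d/2}$ choices.
\item Any other $\vec q_k$ is within $\theta_k+\rho_{\pi(k)}\le2\theta_k$ of a known point. There are at most $(C\theta_k/\rho_k)^d\le(CnD^4)^{d/2}$ choices.
\end{itemize}
In total there are at most $(CnD^4)^{\lfloor K/2\rfloor d}$ choices, which proves the lemma for even $K$.

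\emph{The filter $k_*$.} Write $\vec q=\vec q_{k_*}$ and $p_0=\min\{p,s_0\}$. If $\rho_{k_*}=1$, there is nothing to do. Otherwise $\rho=D\rho_{k_*}$ is critical, with some $\vec\lambda$. Fix $S=S(\vec\lambda)$ and a rounding $\vec\lambda'$ with $\norm{\vec\lambda-\vec\lambda'}_1\le n^{-10}$, for which there are $e^{o(d)}$ choices. Put
\[
\Pi(\xi)=\sum_{j\in J_*}\lambda_j'\xi(a_j),\qquad\set Z=\{\xi:|\Pi(\xi)|\le1/D\}.
\]
The set $\set Z$ is symmetric. Since every other $\vec q_k$ is known up to $\rho_k$, the relation \eqref{eq:relation} determines $\Pi\hat{\vec q}$ up to $O(D\rho)$ in $L^2(\mu)$. It therefore determines $\hat{\vec q}$ outside $\set Z$ up to $O(D^2\rho)$.

To count the possibilities on $\set Z$, let $i(t)$ be the number of singular values $\varsigma_i(S)$ that exceed $t/D$. We claim that, uniformly in $t>0$,
\begin{equation}\label{eq:level}
\mu\{\xi\in\set Z:\norm{\hat{\vec q}(\xi)}>t\}\le i(t)/p_0+o(1).
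\end{equation}
Suppose first that $i(t)<|S|$, and choose $S'\subset S$ of size $i(t)+1$. By interlacing, there is a unit vector $\vec c\in\R^{S'}$ with $\norm{\sum_jc_j\T_{a_j}\vec q}\le t/D$. By Parseval's identity and Markov's inequality, the frequencies with $\norm{\hat{\vec q}(\xi)}>t$ and $|\sum_jc_j\xi(a_j)|>D^{-1/2}$ have measure at most $1/D$. By Lemma~\ref{lem:up}, those with $|\sum_jc_j\xi(a_j)|\le D^{-1/2}$ have measure at most $i(t)/p+o(1)$.

If $i(t)=|S|=s_0$, then \eqref{eq:level} is trivial. If $i(t)=|S|<s_0$, then $|\lambda_j|<1/D$ for $j\in J_*\setminus S$, and so $|\sum_{j\in S}\lambda_j\xi(a_j)|\le(s+2)/D$ on $\set Z$. One of these coefficients has modulus at least $1/s$. Lemma~\ref{lem:up} thus gives $\mu(\set Z)\le(|S|-1)/p+o(1)$, which completes the proof of \eqref{eq:level}.

Since $\norm{\hat{\vec q}(\xi)}\le\sqrt n$, integrating \eqref{eq:level} against $dt/t$ over $[\rho,\sqrt n]$ and using \eqref{eq:volume} gives
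\begin{equation}\label{eq:entropy}
\int_{\set Z}\log_+\frac{\norm{\hat{\vec q}}}{\rho}\,d\mu\le\frac1{p_0}\sum_i\log_+\frac{D\varsigma_i(S)}{\rho}+o(\log n)\le\frac{\log(nD^{3s_0+1})}{p_0}+o(\log n).
\end{equation}
The right-hand side is at most $(1/p+O(\sqrt\delta)+o(1))\log n$, with an absolute implied constant. Fix $\max\{1,\norm{\hat{\vec q}(\xi)}/\rho\}$ up to a factor of two for each $\xi\in\set Z$. There are $(C\log n)^n=e^{o(d\log n)}$ ways to do so. Then fix each $\hat{\vec q}(\xi)$ up to an error $\rho$. By conjugate symmetry there are $L$ real parameters per frequency, so the logarithm of the number of choices is at most $O(d)$ plus $d$ times the left-hand side of \eqref{eq:entropy}. Now $\vec q$ is known up to $O(D^3\rho_{k_*})$, and $(CD^3)^d$ further choices determine it up to $\rho_{k_*}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $F_0,F_0'$ belong to the same class. With probability $1-o(1)$, all $z_{b,j}$ associated with $F_0$ have the same signs as the pre-activations of $F_0$, and differ from those of $F_0'$ by less than $\rho_{k_j}$. By Lemma~\ref{lem:stable} and symmetry, $\Pr(F_0(\vec x)\ne F_0'(\vec x))=o(1)$. Choose a representative of each class, and let $\set U(F_0)$ be the union of $\set B(F_0)$ and the set where $F_0$ differs from its representative. All these sets have measure at most some $\alpha_n\to0$.

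We may assume that $N=\lceil(\kappa+\eps)d\log_2n\rceil$. For small $\delta$ there are at most $2^{(1-c)N}$ classes. Choose $\beta>0$ with $\sum_{i\le\beta N}\binom Ni\le2^{cN/2}$. By \eqref{eq:fine}, if some network interpolates the data, then some $\set U(F_0)$ contains more than $\beta N$ samples or some representative makes at most $\beta N$ errors. The first event has probability at most $|\set N|\,2^N\alpha_n^{\beta N}$, which tends to zero because $\log|\set N|=O(N)$. The second has probability at most $2^{-cN/2}$.
\end{proof}

\subsection{The lower bound}\label{app:lower}

We build the network from \emph{detectors}, each of which uses one second-layer filter. A detector has a filter $\vec g$ in a subspace $U$, a width $w>0$, and responses $\vec Y_{\vec g,b}(\vec x)\in\R^e$, where $e\in\{1,2\}$. Its pooled output is $1$ if and only if $\vec Y_{\vec g,b}(\vec x)\in w\Omega_0$ for some $b$ in a fixed set $B$ of coset representatives of a subgroup $\set H\le\G$. Let $a_0\in\G$ have order $p$.

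\paragraph{Paired detector.}
Use the filter $\vec g$ twice, with biases $w$ and $-w$, and subtract the two bits. Here $U=\R^d$, $\set H=\{0\}$, $\vec Y_{\vec g,b}=\inp{\vec x}{\T_b\vec g}$, and $\Omega_0=(-1,1]$.

\paragraph{Single detector for $p=2$.}
Let $U=V_\Xi$ with $\Xi=\{\xi:\xi(a_0)=-1\}$, so that $\T_{a_0}\vec g=-\vec g$. Use the bias $w$ and take the conjunction of the bits at the offsets $0$ and $a_0$. Here $\set H=\langle a_0\rangle$, $\vec Y_{\vec g,b}=\inp{\vec x}{\T_b\vec g}$, and $\Omega_0=(-1,1)$.

\paragraph{Single detector for odd $p$.}
Let $U=V_\Xi$ with $\Xi=\{\xi:\xi(a_0)=\exp(\pm2\pi\mathrm i/p)\}$. On $U$, the map $Q=(\T_{a_0}-\T_{-a_0})/(2\sin(2\pi/p))$ is orthogonal and antisymmetric, and
\[
\T_{ja_0}=\cos(2\pi j/p)\,\mathrm{Id}+\sin(2\pi j/p)\,Q .
\]
Put $\vec Y_{\vec g,b}=(\inp{\vec x}{\T_b\vec g},\inp{\vec x}{\T_bQ\vec g})$ and use the bias $w$. The bits at the offsets $-a_0,0,a_0$ locate $\vec Y_{\vec g,b}/w$ relative to three pairwise non-parallel tangents of the unit circle. These bound a triangle, and one threshold neuron recognizes its bit pattern. Replacing $b$ by $b+a_0$ rotates the response through an angle $2\pi/p$. Hence we may take $\set H=\langle a_0\rangle$ and let $\Omega_0$ be the union of the $p$ rotated triangles.

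\medskip
In all cases $\dim U=ed/|\set H|$. We call the $e$ vectors that define $\vec Y_{\vec g,b}$ the \emph{frame} of $\vec g$ at $b$. They are orthonormal if $\norm{\vec g}=1$. The entries of the responses at $b\in B$ are the numbers $\inp{\vec x}{O\vec g}$, where $O$ runs through the set $\set O$ of maps $\T_b$ and, if $e=2$, $\T_bQ$. These are commuting orthogonal maps of $U$.

\begin{theorem}[lower bound for detectors]\label{thm:lower}
Fix $L$, $M\ge1$, and $\eps\in(0,1/2)$. Take $M$ detectors, assume that $p$ is constant if one of them is single, and put $\kappa_m=1/|\set H_m|$ and $\kappa=\sum_m\kappa_m$. If $N\le(1-2\eps)\kappa\,d\log_2n$, then with probability tending to one there are filters and widths for which the disjunction of the detectors interpolates the data.
\end{theorem}

Order the detectors so that $\kappa_m$ is non-decreasing. Put $\lambda_m=(\kappa_m/\kappa)\log2$, and choose $w_m=\Theta(n^{-1/e_m})$ such that $\Omega_m=w_m\Omega_{0,m}$ has Gaussian measure $\lambda_m/|B_m|$. We use the parameters
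\[
\zeta=\log^{-2}n,\qquad\chi=\exp(-\tfrac14\sqrt{\log n}),\qquad k_0=\lceil\log\log n\rceil,\qquad\gamma=k_0^{-k_0/2}.
\]
Both $\chi$ and $\gamma$ decay faster than every power of $1/\log n$.

\paragraph{Reserved frequencies.}
For distinct $O,O'\in\set O_m$, the trace of $O^\top O'$ on $U_m$ is zero. Indeed, $Q$ is antisymmetric, its Fourier multiplier is constant on each coset of the annihilator of $\set H$, and $\xi(b)$ sums to zero over such a coset if $b\notin\set H$. Form a symmetric set $\Xi''$ by including each conjugate pair of frequencies independently with probability $1/\log n$. Put $U_m''=U_m\cap V_{\Xi''}$ and $U_m'=U_m\cap V_{\Xi''}^\perp$. By Hoeffding's inequality, we can fix $\Xi''$ such that
\[
d_m''\coloneqq\dim U_m''=(1+o(1))\dim U_m/\log n
\]
and all the above traces are $O(\sqrt n\log n)$ on $U_m''$, and hence on $U_m'$. Let $\vec v$ be standard Gaussian in $U^\circ\in\{U_m',U_m''\}$. By the Hanson--Wright inequality, with overwhelming probability,
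\begin{equation}\label{eq:hw}
\frac{\inp{O\vec v}{O'\vec v}}{\dim U^\circ}=\frac{\inp{O^\top\vec v}{O'^\top\vec v}}{\dim U^\circ}=\mathbf 1[O=O']+o(n^{-1/3})\qquad\text{for all }O,O'\in\set O_m .
\end{equation}

\begin{lemma}[codebooks]\label{lem:code}
There are disjoint sets $\set C_m\subset U_m'$ of $\lceil n^{(1-\eps)\kappa_md}\rceil$ unit vectors, called codewords, with the following properties.
\begin{enumerate}
\item For $\vec g\in\set C_m$, we have $|\inp{O\vec g}{O'\vec g}|\le\chi$ for distinct $O,O'\in\set O_m$, and $\sum_{O\in\set O_m}\inp{\vec v}{O\vec g}^2\le2\log^2n$ for every unit vector $\vec v$.
\item Of any two distinct codewords, one, say $\vec g\in\set C_m$, has distance at least $w_m\chi^{-4}$ from the span of the frame of the other at every $b\in\G$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Parseval's identity, the sum in the first property is at most $2\max_\xi\norm{\hat{\vec g}(\xi)}^2$. By \eqref{eq:hw} and a Gaussian tail bound for the Fourier coefficients, the first property therefore holds on at least half of the unit sphere of $U_m'$.

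Choose the codewords one at a time, in order of $m$, and put $t=w_m\chi^{-4}$. The points of the sphere within distance $t$ of a subspace of dimension at most two are covered by $Ct^{-2}$ caps of radius $4t$. Each earlier codeword thus excludes a set of measure at most
\[
Cnt^{-2}(4t)^{\dim U_m'-1}=n^{-(1-o(1))\kappa_md}.
\]
There are at most $M\lceil n^{(1-\eps)\kappa_md}\rceil$ earlier codewords, so an admissible choice always remains.
\end{proof}

\begin{lemma}[Poisson approximation]\label{lem:poisson}
Take at most $2M$ distinct codewords. To each of them, say $\vec g\in\set C_m$, assign a Borel set $\Omega_{\vec g}\subset\R^{e_m}$ inside the centered ball of radius $Cw_m$. For standard Gaussian $\vec x$, let $X_{\vec g}$ be the number of $b\in B_m$ with $\vec Y_{\vec g,b}(\vec x)\in\Omega_{\vec g}$, and let $X=\sum_{\vec g}X_{\vec g}$. Then
\[
\Pr(X=0)=e^{-\E X}+O(\gamma)\qquad\text{and}\qquad\E\binom{X_{\vec g}}k\le\frac{C^k}{k!}\quad\text{for }k\le\log n .
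\]
\end{lemma}

\begin{proof}
Call an index $(\vec g,b)$ a \emph{hit} if it is counted by $X$. This has probability $O(1/n)$. Call two indices \emph{linked} if some inner product between their frames exceeds $\chi$ in modulus. By the first property in Lemma~\ref{lem:code}, each index is linked to $O(\chi^{-2}\log^2n)$ others, none of which has the same codeword. By the second property, for two indices with different codewords, the response of one, say from $\set C_m$, has an entry with conditional standard deviation at least $w_m\chi^{-4}$ given the other response. So both are hits with probability $O(\chi^4/n)$. The event $\set D$ that two linked indices are hits therefore has probability $O(\chi^2\log^2n)$.

The joint covariance of $k\le\log n$ pairwise unlinked responses is within $2k\chi$ of the identity in operator norm. On the unit ball, their density is thus $1+O(k^2\chi)$ times the standard Gaussian density. This proves the second claim. It also shows that the number $X^{(k)}$ of sets of $k$ pairwise unlinked hits satisfies
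\[
\E X^{(k)}=(\E X)^k/k!+O(C^k\chi),
\]
since tuples with a repeated or linked pair contribute $O(C^k\chi^{-2}n^{-1}\log^2n)$ to $(\E X)^k$.

Let $k\le k_0$. Expanding powers in factorial moments, the second claim gives $\E X^{2k}\le(Ck)^{2k}$, and so $\E\binom Xk^2\le C^k$. Outside $\set D$ we have $\binom Xk=X^{(k)}$. By the Cauchy--Schwarz inequality,
\[
\E\binom Xk=(\E X)^k/k!+O(C^k\chi\log n).
\]
The Bonferroni inequalities of order $k_0$ now give the first claim, with an error of order $C^{k_0}\chi\log n+C^{k_0}/k_0!=O(\gamma)$.
\end{proof}

\paragraph{Elimination.}
Let $\Omega_m^-$ be the set of points whose closed $\zeta w_m$-neighborhood lies in $\Omega_m$, and $\Omega_m^+$ the set of points whose closed $\zeta w_m$-neighborhood meets $\Omega_m$. Both have Gaussian measure $(\lambda_m+O(\zeta))/|B_m|$. A collection of responses \emph{fits} the label $+1$ if some detector $m$ has a response in $\Omega_m^-$. It fits the label $-1$ if no detector $m$ has a response in $\Omega_m^+$.

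Start with the set of tuples $\set A_0=\set C_1\times\dots\times\set C_M$. In step $i\in[N]$, let $\set A_i$ consist of the tuples in $\set A_{i-1}$ whose responses to $\vec x_i$ fit $y_i$, provided that these form at least a fraction $1/2-1/\log n$. Otherwise \emph{skip} the sample and put $\set A_i=\set A_{i-1}$. In particular, $\set A_N\ne\emptyset$.

\begin{lemma}\label{lem:skip}
With probability $1-o(1)$, at most $N\sqrt\gamma$ samples are skipped.
\end{lemma}

\begin{proof}
Recall that $\sum_m\lambda_m=\log2$, and write $\lambda_I=\sum_{m\in I}\lambda_m$. Conditionally on either label, Lemma~\ref{lem:poisson} gives the following. A tuple fits with probability $1/2+O(\zeta)$. Two tuples that agree exactly in the coordinates $I\subset[M]$ both fit with probability $e^{\lambda_I}/4+O(\zeta)$, where for the label $+1$ we use inclusion--exclusion. If $I=\emptyset$, the covariance of the two events is $O(\gamma)$.

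Let $R_i^I$ be the fraction of ordered pairs from $\set A_i$ that agree exactly in $I$. Let $T$ be the first time $i\ge0$ at which $\sum_{I\ne\emptyset}R_i^I>\gamma$. Condition on the first $i-1$ steps and suppose that $T\ge i$. Given $y_i$, the fraction of fitting tuples has mean $1/2+O(\zeta)$ and variance $O(\gamma)$. By Chebyshev's inequality, sample $i$ is skipped with probability $O(\gamma\log^2n)$. Separating the two outcomes, the conditional expectation of $R_i^I$ is at most
\[
R_{i-1}^I\Big(\frac{e^{\lambda_I}/4+O(\zeta)}{(1/2-1/\log n)^2}+O(\gamma\log^2n)\Big)\le R_{i-1}^I\exp\Big(\lambda_I+\frac C{\log n}\Big).
\]
We have $R_0^I\le\prod_{m\in I}|\set C_m|^{-1}$ and $N\lambda_m\le(1-2\eps)\kappa_md\log n$. Hence $\E R^I_{\min\{T,N\}}\le e^{-cd\log n}$ for $I\ne\emptyset$, and Markov's inequality gives $\Pr(T\le N)=o(1)$. The expected number of skips up to time $\min\{T,N\}$ is $O(N\gamma\log^2n)$. A second application of Markov's inequality completes the proof.
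\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $(\vec g_1,\dots,\vec g_M)$ be the first element of $\set A_N$ in a fixed order. It fits all samples that were not skipped. We repair the others using the reserved frequencies.

\emph{Size of the corrections.} For a fixed tuple and an independent Gaussian sample, the following two statements hold with overwhelming probability. First, detector $1$ has a response of norm at most $w_1\log^4n$. This follows from Lemma~\ref{lem:cdp} with $\Lambda=2\log^2n$, because the expected number of such responses is at least $c\log^4n$. Second, each detector $m$ has at most $\log n$ responses in $\Omega_m^+$, by the moment bound in Lemma~\ref{lem:poisson}.

If sample $i$ is skipped, our tuple equals the one obtained by running the elimination without sample $i$, and the latter is independent of $\vec x_i$. By a union bound, with probability $1-o(1)$ both statements hold for our tuple and every skipped sample. For a skipped positive sample, we can then move one response into $\Omega_1^-$. For a skipped negative sample, we can move all responses out of the sets $\Omega_m^+$. This yields correction vectors $\vec c_{i,m}\in\R^{\set O_m}$, which vanish unless $i$ was skipped, such that
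\[
\norm{\vec c_{i,m}}_1\le Cw_m\log^4n
\]
and the corrected responses $\inp{\vec x_i}{O\vec g_m}+c_{i,m,O}$ fit $y_i$ for every $i$.

\emph{Realizing the corrections.} So far we have used only the labels and the projections of the samples onto $V_{\Xi''}^\perp$. Condition on these, and assume that the conclusion of Lemma~\ref{lem:skip} holds. The projections $\vec x_{i,m}''$ of the samples onto $U_m''$ are still standard Gaussian and independent over $i$. Put
\[
\vec h_m=\frac1{d_m''}\sum_{i\in[N]}\sum_{O\in\set O_m}c_{i,m,O}\,O^\top\vec x_{i,m}''\in U_m'' .
\]
Consider $\inp{\vec x_j}{O\vec h_m}=\inp{O^\top\vec x''_{j,m}}{\vec h_m}$. By \eqref{eq:hw}, with overwhelming probability $\norm{\vec x''_{j,m}}^2\le2d_m''$ and the terms with $i=j$ sum to $c_{j,m,O}+O(n^{-1/3}w_m\log^4n)$. Given such an $\vec x_{j,m}''$, the other terms sum to a centered Gaussian variable with variance at most
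\[
\frac{\norm{\vec x_{j,m}''}^2}{(d_m'')^2}\sum_i\norm{\vec c_{i,m}}_1^2\le C\,\frac{N\sqrt\gamma}{d_m''}\,w_m^2\log^8n\le C\sqrt\gamma\,w_m^2\log^{10}n .
\]
With overwhelming probability, this variable is at most $\log n$ times its standard deviation in modulus. A union bound gives
\[
\inp{\vec x_j}{O\vec h_m}=c_{j,m,O}+o(\zeta w_m)\qquad\text{for all }j,m,O .
\]
Thus the responses of the filters $\vec g_m+\vec h_m\in U_m$ are within $\zeta w_m$ of responses that fit the labels. Consequently, some detector fires on each positive sample and none fires on a negative sample.
\end{proof}

\subsection{Proof of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A network in $\set F_{K,s}$ is given by a rule of size $s$ in which $\varphi$ is a disjunction of at most $s+1$ threshold functions. There are at most $(Kn)^s2^{O(s^3)}=e^{o(d)}$ such rules, so Theorem~\ref{thm:upper} gives the upper bound.

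For the lower bound, we may pass to subsequences and assume that $p$ is constant or tends to infinity. Apply Theorem~\ref{thm:lower} with $\lfloor K/2\rfloor$ paired detectors and, if $K$ is odd and $p$ is constant, one single detector. This uses at most $K$ first-layer filters and $K+2$ second-layer weights. If $p\to\infty$, the omitted term $1/p$ is absorbed by $\eps$, and for $K=1$ there is then nothing to prove.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
The networks are given by a bounded number of rules of size $Kt^2$. Every non-zero difference of two offsets has order at least $\min\{H,W\}/t$, so the second part of Theorem~\ref{thm:upper} applies. The lower bound follows from Theorem~\ref{thm:lower} with $\lfloor K/2\rfloor$ paired detectors, which use only the offset $0$.
\end{proof}

\end{document}
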